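# Lossless Particle Branching in Mean-field Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Mean-field chaos diffusion models generate a large point cloud by denoising a small one and multiplying its particles along the way. We determine when this can be done without any loss. Each particle must follow the exact denoising kernel, the noises of different particles may be coupled, and the unordered output must have exactly the law of an i.i.d. sample. For compactly supported data and large clouds, the threshold for the total branching ratio is the reciprocal of the strong data processing constant at the initial noise level. It does not depend on the branching times. Beyond it, the least relative entropy to the i.i.d. law is positive but exponentially small, up to a second threshold of Kesten–Stigum type. We also compute the limit of this least entropy for every ratio.

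## 1. Introduction

The cost of a score-based model for point clouds grows with the number of points that it carries through the reverse dynamics. Park, Kim and Alaa (2024) reduce this cost by *particle branching*. Their sampler starts from $N_0$ particles and multiplies the cardinality by a ratio $\mathfrak b$ at selected times, aiming at the product law of $N$ data points. The ratio and the times are tuned empirically.

Branching and independence are in tension. Immediately after a deterministic branching step, the particles have a singular joint law. Later noise removes the singularity, but relatives still share the information held by their ancestor. The entropy per particle, which Park et al. use, is too coarse to measure this effect. We therefore study the unnormalized entropy and ask when it can be zero. There are two main contributions.

- **Sharp Branching Thresholds.** We find the threshold for exact losslessness, the threshold for asymptotic losslessness, and the limiting loss beyond both. The first threshold can be exponentially smaller than the second.
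- **Branching at Arbitrary Times.** Only the total ratio and the initial noise level enter these formulas. With suitable interaction, all branching can be postponed to any positive noise level.

## 2. Branching Diffusion Samplers

### 2.1 Denoising Dynamics

Let $\mu$ be a probability measure on $\mathbb R^d$, not a point mass, with support $\mathcal X\subset\{|x|\le R\}$. A forward diffusion observes $X\sim\mu$ as $m_tX+\sigma_tG$ with $G$ standard Gaussian. We multiply this observation by $m_t/\sigma_t^2$ and use the signal-to-noise ratio $s=m_t^2/\sigma_t^2$ as time. The reverse dynamics then becomes the Markov process
$$Y_s=sX+W_s,$$
where $W$ is an independent Brownian motion (see Montanari, 2023). Write $p_s$ for the law of $Y_s$. The posterior of $X$ given $Y_s=y$ is
$$\mu_{s,y}=h_s(\cdot,y)\,\mu,\qquad h_s(x,y)\propto e^{\langle x,y\rangle-s|x|^2/2}.$$
The denoising kernel from $s$ to $s'<\infty$ sends $y$ to
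$$y+(s'-s)X+\sqrt{s'-s}\,G,\qquad X\sim\mu_{s,y}. \tag{1}$$
The kernel from $s$ to $\infty$ outputs $X\sim\mu_{s,y}$.

> **Q1.** *How many points can descend from each initial particle if the generated cloud must be exactly i.i.d.?*

### 2.2 Faithful Branching and Its Defect

A *schedule* consists of times $0\le s_0<\dots<s_{K-1}<s_K=\infty$ and integers $b_1,\dots,b_K\ge1$. A step with $b_k=1$ is an ordinary denoising step. Put
$$N_0=n,\qquad N_k=b_kN_{k-1},\qquad B=b_1\cdots b_K,\qquad N=N_K=Bn.$$

**Definition 2.1** (Faithful Sampler). Generation $0$ consists of $n$ independent *roots* with law $p_{s_0}$. Each particle of generation $k-1$ has exactly $b_k$ children. Conditionally on all earlier generations, each child has the law given by the denoising kernel from $s_{k-1}$ to $s_k$, started at its parent. The joint law of the children is otherwise arbitrary. The *output* $\nu^N$ is the law of generation $K$, listed in uniformly random order.

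Every line of descent is thus an exact run of the diffusion model, and a sampler cannot discard its particles and start again. The random order expresses that a point cloud has no labels. Our problem is to evaluate the least *defect*
$$\mathbf{(P)}\qquad \mathcal D_n=\inf_{\text{faithful samplers}}H(\nu^N\,|\,\mu^{\otimes N}),$$
where $H$ is relative entropy, with no factor $1/N$. A sampler is *lossless* if $\nu^N=\mu^{\otimes N}$.

## 3. Thresholds for the Branching Ratio

### 3.1 Two Contraction Constants

Abbreviate $p=p_{s_0}$, $\mu_y=\mu_{s_0,y}$ and $h=h_{s_0}$, and let $Y\sim p$. The *strong data processing constant* $\eta=\eta(s_0)$ is the least $\eta\ge0$ such that
$$H\Big(\int\mu_y\,\pi(dy)\,\Big|\,\mu\Big)\le\eta\,H(\pi\,|\,p)\quad\text{whenever }H(\pi|p)<\infty .$$
On mean-zero functions in $L^2(\mu)$, define the operator $A$ by
$$\langle f,Ag\rangle=\mathbb E[\mu_Y(f)\,\mu_Y(g)].$$
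It is the covariance operator of $h(\cdot,Y)$ and is trace class. Let $\lambda_1\ge\lambda_2\ge\cdots$ be its eigenvalues. Then $\lambda_1$ is the squared maximal correlation of $X$ and $Y_{s_0}$, and $\lambda_1\le\eta\le1$.

### 3.2 Main Result

**Theorem 3.1** (Branching Thresholds). *Fix $\mu$ and any schedule.*

*(a) If $B\eta<1$, a lossless faithful sampler exists for every sufficiently large $n$.*

*(b) If $B\eta>1$, then $\mathcal D_n\ge e^{-Cn}$ for every $n\ge1$. If also $B\lambda_1<1$, then $\mathcal D_n\le e^{-cn}$ for large $n$. Here $c,C>0$ do not depend on $n$.*

*(c) For every $B$,*
$$\lim_{n\to\infty}\mathcal D_n=\frac12\sum_{i:\,B\lambda_i>1}\big(B\lambda_i-1-\log(B\lambda_i)\big).$$

| Total ratio | Least defect for large $n$ |
|---|---|
| $B<1/\eta$ | exactly $0$ |
| $1/\eta<B<1/\lambda_1$ | $e^{-\Theta(n)}$ |
| $B>1/\lambda_1$ | tends to a positive constant |

The constant $\lambda_1$ decides whether the Gaussian fluctuations inherited from the roots fit inside those of an i.i.d. cloud. The constant $\eta$ decides the same question for large deviations. Since $\mathcal D_n/N\to0$ for every $B$, the entropy per particle detects neither threshold.

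**Corollary 3.2** (Late Branching). *For every integer $B\ge1$ and every $0<s_1<\infty$, the schedule $s_0=0$, $b_1=1$, $b_2=B$ admits a lossless sampler for large $n$. In contrast, if generation $k<K$ of a lossless sampler has independent particles, then $N_k\ge\eta(s_k)N$.*

Thus an arbitrarily small fraction of the final cloud suffices down to any positive noise level, provided the particles are coupled. Ordinary cloning always leaves a defect.

**Proposition 3.3** (Independent Noise). *Suppose that $s_k>0$ and $b_{k+1}\ge2$ for some $k<K$. If all children are drawn conditionally independently, then $\liminf_nH(\nu^N|\mu^{\otimes N})>0$.*

## 4. Construction of Lossless Samplers

Call generations $0,\dots,K-1$ the *history*. Let $\bar u$ be the average of $h_{s_{K-1}}(\cdot,y)$ over generation $K-1$.

A symmetric density $q$ with respect to $\mu^{\otimes N}$ is *admissible* for a history if some faithful last step, followed by shuffling, produces it. Its one-particle marginal $\mathsf Mq$ then equals $\bar u$. If we choose an admissible $q$ for each history, the output density is $\mathbb Eq$. So the goal is $\mathbb Eq\equiv1$.

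**Balanced Denoising.** We generate the history so that the changes in the individual posteriors nearly cancel (Section A.3). Then $\bar u$ has asymptotically only the fluctuations of the roots. This removes the schedule from the problem. The next two propositions refer to this history.

**Atypical Histories.** These must use only a small part of $\mu^{\otimes N}$, at every configuration.

**Proposition 4.1** (Bounded Densities). *For large $n$, every history has an admissible density $q^{\rm tail}$ such that $D=\log\|q^{\rm tail}\|_\infty$ satisfies the following for some $c>0$.*

*(i) $\limsup_n\mathbb Ee^{cD}<\infty$.*

*(ii) If $B\lambda_1<1$, there are events $\mathcal E$ with $\mathbb P(\mathcal E)\le e^{-cn}$ and $\limsup_n\mathbb E[e^{(1+c)D};\mathcal E^c]<\infty$. If $B\eta<1$, one can take $\mathcal E=\emptyset$.*

**Typical Histories.** Here the last step supplies the fluctuations that the roots have not supplied. Let $f_i$ be orthonormal eigenfunctions of $A$ with $\lambda_i>0$, and put $Z_i=N^{-1/2}\sum_{l\le N}f_i(x_l)$. For $\alpha\in(0,\frac12)$ define
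$$\tau_i=\max\Big\{1,\frac{B\lambda_i}{(1-\alpha)^3}\Big\},\qquad \Lambda(w)=\prod_i\frac{d\mathcal N(0,\tau_i)}{d\mathcal N(0,1)}(w_i).$$
Only finitely many factors differ from $1$.

**Proposition 4.2** (Gaussian Completion). *Let $0<\delta<\alpha/8$. There is a continuous, compactly supported $\chi:\mathbb R^r\to[0,1]$, with $\tau_i=1$ for $i>r$, such that the following holds for large $n$. On an event $\mathcal A$ of probability at least $1-\delta$, each history has a symmetric function $q^{\rm bulk}$ with:*

*(i) $q^{\rm bulk}\ge-\delta$ and $\mathsf Mq^{\rm bulk}=\bar u-\alpha$;*

*(ii) $\mathbb E[q^{\rm bulk};\mathcal A]\le(1-\alpha)(\chi\Lambda)(Z_1,\dots,Z_r)+\delta$ on $\mathcal X^N$;*

*(iii) $q^{\rm bulk}+\rho$ is admissible for every symmetric $\rho$ with $\alpha/2\le\rho\le2$ and $\mathsf M\rho=\alpha$.*

**Exact Gluing.** We take $\rho$ to be the part of $\mu^{\otimes N}$ that the two constructions leave unused, divided by $\mathbb P(\mathcal A)$. Because $\mathbb E\bar u=1$, this remainder automatically has the marginal required in (iii).

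## 5. Related Works

**Branching and Coupled Noise in Diffusion Models.** The cardinality schedule and the product target come from Park et al. (2024). Definition 2.1 idealizes their sampler by using exact kernels in place of learned scores and a learned branching map. Li et al. (2025) share denoising trajectories along a tree and show that each leaf keeps its marginal law. Jia et al. (2025, 2026) couple the initial noises while preserving their marginals. Vinograd et al. (2026) show that certain interacting drifts keep an independent batch independent. Theorem 3.1 concerns the joint law after trajectories have been shared, optimized over all couplings.

**Contraction and Large-sample Comparison.** The constant $\eta$ goes back to Ahlswede and Gács (1976). Its distinction from maximal correlation is studied by Anantharam et al. (2013). The condition $B\lambda_1=1$ has the form of the threshold of Kesten and Stigum (1966). Mu et al. (2021) derive exact Blackwell comparisons in large samples from strict divergence inequalities, a result of the same kind as (a). Han and Niles-Weed (2024) bound the divergence between a shuffled independent sample and an i.i.d. one, uniformly in the sample size. Here dependence is used to remove such a divergence entirely. To our knowledge, this characterization of $\eta$ is new.

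**Tools.** The balancing step is the Shapley–Folkman argument (Starr, 1969), as used in balanced sampling (Deville and Tillé, 2004). Lemma A.7 is a bounded partition function estimate in the tradition of Ben Arous and Brunaud (1990) and Jabin and Wang (2018). We prove it by the conditioning method of Dupuis and Ellis (1997).

## 6. Case Study

**Proposition 6.1** (Examples).

*(a) If $s_0R^2<1$, then $\eta\le s_0R^2/(1-s_0R^2)$, in every dimension.*

*(b) Let $\mu=(1-\varepsilon)\delta_0+\varepsilon\delta_1$ and fix $s_0>0$. As $\varepsilon\to0$,*
$$\frac1\eta\le\frac{(1+o(1))\log(1/\varepsilon)}{2s_0},\qquad \frac1{\lambda_1}\ge\frac1{\varepsilon(e^{s_0}-1)}.$$

*(c) For the unbounded target $\mu=\mathcal N(0,1)$, every lossless faithful sampler has $N_k\ge Ns_k/(1+s_k)$ for all $k<K$.*

**A Standard Schedule.** The MedShapeNet setting of Park et al. has $R^2=3$, $s_0=(e^{10.05}-1)^{-1}$ and $B=16$. Part (a) gives $1/\eta>7700$. With exact kernels and enough roots, this ratio lies far inside the lossless regime.

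**Rare Parts and Unbounded Data.** Part (b) shows that a component of small mass can separate the two thresholds exponentially. Part (c) shows that compact support cannot simply be dropped: for Gaussian data, the branching times matter.

## 7. Conclusion

For bounded shapes, the total branching ratio has an exact threshold at $1/\eta$ and an asymptotic threshold at $1/\lambda_1$, whatever the branching times. The lower bounds apply to every faithful sampler. The constructions are existence results: they use the posteriors, and we claim neither an efficient implementation nor an explicit bound on the required $n$. Exact losslessness at $B\eta=1$ is left open.

## A. Appendix

### A.1 Notations

- Constants may depend on $\mu$, the schedule and fixed auxiliary parameters, but not on $n$. In constructions, $n$ is large.
- Relations between densities hold almost everywhere. All constructions use explicit formulas or decompositions in finite-dimensional polytopes, so they can be chosen measurably in the history.
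- We put $\Phi(a)=a\log a-a+1$ and $\operatorname{Ent}(u)=\int\Phi(u)\,d\mu$ for $u\ge0$. For a probability density, $\operatorname{Ent}(u)=H(u\mu|\mu)$.
- With $\omega(y)=2R|y|+s_{K-1}R^2/2$, we have $e^{-\omega(y)}\le h_{s_k}(\cdot,y)\le e^{\omega(y)}$ on $\mathcal X$ for $k<K$. The function $e^\omega$ has all moments under each $p_{s_k}$. In particular, each $f_i=\lambda_i^{-1}Af_i$ is bounded.
- The *entropy inequality* is $\pi(f)\le H(\pi|p)+\log p(e^f)$. It is sharp on optimizing over either $f$ or $\pi$.

### A.2 Lemmas

**Lemma A.1.** *For $a,a'\ge0$ and $\varepsilon>0$,*
$$a\log^2a\le(2+\log_+a)\Phi(a),\qquad \Phi(a)\le(1+\varepsilon)\Phi(a')+C_\varepsilon(a-a')^2 .$$

*Proof.* With $t=\log a$, the first inequality reduces to $e^{-t}\ge1-t+t^2/2$ for $t\le0$ and to $(2+t)e^{-t}\ge2-t$ for $t\ge0$. It implies that $\sqrt\Phi$ is Lipschitz on each $[\delta,\infty)$, $\delta>0$.

Choose $\delta<1/2$ with $(1+\varepsilon)\Phi\ge1$ on $[0,2\delta]$. The second inequality follows if $a,a'\ge\delta$ or $a,a'\le2\delta$. Otherwise one of the two numbers is below $\delta$ and $|a-a'|\ge\delta$. Then $\Phi(a)\le(a-1)^2\le(1+1/\delta)^2(a-a')^2$. ∎

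**Lemma A.2** (Standard Dual Form). *For $c>0$, we have $c\eta\le1$ if and only if $\mathbb Ee^{c\mu_Y(f)}\le1$ for all bounded $f$ with $\mu(e^f)=1$.*

*Proof.* Both statements say that $c\int\mu_y(f)\,\pi(dy)\le H(\pi|p)$ for all such $f$ and all $\pi$. ∎

Taking $f=tf_1-\log\mu(e^{tf_1})$ and expanding to second order in $t$ gives $\lambda_1\le\eta$.

For the next lemma, let $X_1,\dots,X_M$ be i.i.d. with any law $\nu$. Write $\mathsf MV(x)=\mathbb E[V|X_1=x]$ and
$$\|e\|_*=\max\{\|e\|_\infty,\sqrt{M\operatorname{Var}_\nu e}\}.$$
If $V$ is symmetric, the variables $\mathbb E[V|X_i]-\mathbb EV$ are orthogonal projections of $V$ onto orthogonal subspaces. Hence $M\operatorname{Var}(\mathsf MV)\le\mathbb EV^2$, and
$$\|\mathsf MV\|_*\le\|\mathsf M(V^2)\|_\infty^{1/2}. \tag{2}$$

**Lemma A.3** (Prescribed Marginal). *Let $E$ be a symmetric event, possibly empty, with $\mathsf M1_E\le10^{-6}$. For every bounded $e$ there is a symmetric $\psi$, vanishing on $E$, with $\mathsf M\psi=e$ and $\|\psi\|_\infty\le40\|e\|_*$.*

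*In particular, there is a symmetric probability $Q\le1.04\,\nu^{\otimes M}$ with marginals $\nu$ and $Q(E)=0$.*

*Proof.* Let $\|e\|_*=1$ and $S=e(X_1)+\sum_{i\ge2}(e(X_i)-\nu(e))$. Then $S$ is symmetric and $\mathsf MS=e$. The centered sum has fourth moment at most $4+3$, so $\mathsf M(S^4)\le81$.

Put $\psi_1=S\,1_{\{|S|\le20\}\setminus E}$. By Markov and Cauchy–Schwarz,
$$\mathsf M\big((S-\psi_1)^2\big)\le81/400+9\cdot10^{-3}<1/4 .$$
By (2), $\|e-\mathsf M\psi_1\|_*\le1/2$. Repeat with the remainder and sum the geometric series.

For the last claim take $e=\mathsf M1_E$, which has $\|e\|_*\le10^{-3}$ by (2), and set $Q=(1_{E^c}+\psi)\nu^{\otimes M}$. ∎

**Lemma A.4** (Matching Children to Parents). *Fix $b\in\mathbb N$ and $L\ge2$. Let $m$ be large in terms of $b,L$, and put $M=bm$ and $\sigma=m^{1/9}$. Let $g_1,\dots,g_m$ be probability densities with respect to $\nu$, with average $1$ and values in $[1/\sigma,\sigma]$. Let $(X_1,\dots,X_M)$ be exchangeable with marginals $\nu$. Assume:*

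*(1) given $X_1$, the law of the other points is at most $L\,\tilde\nu^{\otimes(M-1)}$, for a fixed probability $\tilde\nu$ with $\|\tilde\nu-\nu\|_{TV}\le L/\sqrt m$;*

*(2) any two conditional laws of $X_2$ given $X_1$ are within $1-1/L$ in total variation.*

*Then the points can be randomly rearranged into $m$ groups of $b$ slots so that each slot in group $j$ has law $g_j\nu$.*

*Proof.* Let $\Delta_j=M^{-1}\sum_ig_j(X_i)-1$ and $\Delta=\max_j|\Delta_j|$. Under $\tilde\nu$, the mean of $g_j$ is within $\sigma L/\sqrt m$ of $1$. So assumption (1) and Hoeffding's inequality give
$$\mathbb E[\Delta|X_1]\le C\sigma\sqrt{\log m/m}.$$

Define an $M\times m$ matrix by $\Theta^0_{ij}=g_j(X_i)-\Delta_j$ if $\Delta\le1/(2\sigma)$, and by $\Theta^0_{ij}=1$ otherwise. Its entries are at least $1/(2\sigma)$, and every row and column has average $1$. The errors
$$e_j(x)=g_j(x)-\mathbb E[\Theta^0_{1j}|X_1=x]$$
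satisfy $\nu(e_j)=0$, $\sum_je_j=0$ and $|e_j|\le3\sigma^2\,\mathbb E[\Delta|X_1]=o(1/\sigma)$.

Let $Tf(x)=\mathbb E[f(X_2)|X_1=x]$. This operator preserves $\nu$-means and contracts oscillation by the factor $1-1/L$. Hence $w_j=\sum_{k\ge0}T^ke_j$ satisfies $w_j-Tw_j=e_j$, $\sum_jw_j=0$ and $\|w_j\|_\infty=o(1/\sigma)$. Set
$$\Theta_{ij}=\Theta^0_{ij}+w_j(X_i)-\frac1{M-1}\sum_{l\ne i}w_j(X_l).$$
This matrix is nonnegative, has row and column averages $1$, and satisfies $\mathbb E[\Theta_{ij}|X_i]=g_j(X_i)$ exactly.

Repeating each column $b$ times and dividing by $M$ gives a doubly stochastic matrix. By Birkhoff's theorem, it is the mean of a random permutation matrix. Rearrange the points by that permutation. In a slot of group $j$, a test function $f$ has mean $M^{-1}\sum_i\mathbb E[\Theta_{ij}f(X_i)]=\nu(g_jf)$. ∎

**Lemma A.5** (Balancing). *Let $F$ take values in the unit ball of an $r$-dimensional normed space. Any probabilities $\pi_1,\dots,\pi_m$ have a coupling $(Y_l)$ with $\|\sum_l(F(Y_l)-\pi_l(F))\|\le2r+2$ almost surely.*

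*Proof.* Approximate $F$ within $1/m$ by a function taking finitely many values $v_j$ in the ball, on cells $C_j$. This changes the sum by at most $2$.

Consider the polytope of row-stochastic matrices $\theta$ with $\sum_{l,j}\theta_{lj}v_j=\sum_{l,j}\pi_l(C_j)v_j$. A vertex has at most $m+r$ nonzero entries, so at most $r$ of its rows are not point masses. Draw a random vertex with mean $(\pi_l(C_j))$. Then draw a cell from each row, and draw $Y_l$ from $\pi_l$ conditioned on that cell. Only the exceptional rows contribute to the deviation, and each contributes at most $2$. ∎

### A.3 Balanced Denoising

Put $a=1/(80RK)$ and $\kappa=n^{1/20}$. A particle $y$ of generation $k<K$ is *regular* if $|y|\le(k+1)a\log n$, and an *outlier* otherwise. Regular particles satisfy $e^{\omega(y)}\le\kappa$. By (1), if $Y'$ is a root or is drawn from the kernel at a regular parent, then for each fixed $t$ and large $n$,
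$$\mathbb E[e^{t|Y'|};\,Y'\text{ is an outlier}]\le n^{-2}. \tag{3}$$

For regular $y$ we have $|\langle x,y\rangle|\le(\log n)/80$ on $\mathcal X$. Expand $e^{\langle x,y\rangle}$ to degree $\lceil\log n\rceil$. The remainder is at most $n^{-3}$, and the normalizing constant of $h_{s_k}$ is at least $1/\kappa$. So $h_{s_k}(\cdot,y)$ lies within $1/n$ of a subspace of $C(\mathcal X)$ that does not depend on $y$ and has dimension $O(\log^dn)$.

**The Step.** To produce generation $k\in\{1,\dots,K-1\}$, draw independent proposals from the denoising kernels and keep the outliers. Redraw the other children from their kernels conditioned on regularity. Couple these draws by Lemma A.5, applied to the above approximations divided by $2\kappa$.

This step is faithful. If $\bar h_l$ is the mean of $h_{s_k}(\cdot,Y_l)$ under the conditioned kernel of child $l$, then
$$\Big\|\sum_{l\text{ regular}}\big(h_{s_k}(\cdot,Y_l)-\bar h_l\big)\Big\|_\infty\le C\kappa\log^dn. \tag{4}$$

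**Outliers.** Let $I$ be the number of outliers in the history and $J$ the sum of their norms, so that $J\ge aI\log n$. We claim that
$$\mathbb Ee^{tJ}\to1\quad\text{for every }t>0. \tag{5}$$
Let $J_k$ be the contribution of generation $k$. A child of an outlier $y$ has $\mathbb Ee^{t|Y'|}\le C_te^{t|y|}\le e^{2t|y|}$. Independence of the proposals and (3) therefore give
$$\mathbb E[e^{tJ_k}\mid\text{past}]\le(1+n^{-2})^Ne^{2BtJ_{k-1}},\qquad \mathbb Ee^{tJ_0}\le(1+n^{-2})^n.$$
Backward induction proves (5). In particular, $\mathbb P(I=0)\to1$.

**The Mean Posterior.** Let $\hat h_k(\cdot,y)$ equal $h_{s_k}(\cdot,y)$ for regular $y$, and $1$ for outliers. Let $u_k$ be its average over generation $k$. If at least half of generation $K-1$ is regular, let $u$ be the average of $h_{s_{K-1}}$ over its regular members. Otherwise let $u=1$. All these densities take values in $[1/\kappa,\kappa]$, and $u=\bar u$ when $I=0$.

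Posteriors form a martingale along the denoising chain. Hence (3) shows that, for a regular parent, $\bar h_l$ is uniformly within $1/n$ of the parent's posterior density. Write $N_k(u_k-u_{k-1})$ as a sum of child-minus-parent terms. After subtracting the sum in (4), each term involving only regular particles has supremum norm at most $1/n$. Each remaining term has $L^1(\mu)$ norm at most $2$. Also $\|u-u_{K-1}\|_1\le4I/n$. Summing over $k$ gives
$$u=u_0+v+w,\qquad\|v\|_\infty\le n^{-9/10},\qquad\|w\|_1\le8I/n. \tag{6}$$

Apply Lemma A.1 to $u_0+v$ and $u_0$. To account for $w$, use that $\Phi$ is $\log(2\kappa)$-Lipschitz on $[1/(2\kappa),2\kappa]$. We obtain
$$n\operatorname{Ent}(u)\le(1+\varepsilon)\,n\operatorname{Ent}(u_0)+C_\varepsilon+CJ. \tag{7}$$

### A.4 A Bounded Partition Function

Write $\hat h=\hat h_0$ and $\pi\hat h=\int\hat h(\cdot,y)\,\pi(dy)$.

**Lemma A.6** (Contraction). *For each $\lambda>\lambda_1$ there is $c_\lambda\in(0,\infty]$ such that, for large $n$ and all $\pi$,*
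$$\min\{\operatorname{Ent}(\pi\hat h),c_\lambda\}\le\lambda H(\pi|p)+C/n.$$
*If $\lambda>\eta$, one can take $c_\lambda=\infty$.*

*Proof.* Write $H=H(\pi|p)$. First let $\lambda>\eta$. If $f$ is bounded with $\mu(e^f)=1$, then $\mu(f)\le0$. Lemma A.2 and (3) give
$$\mathbb E\exp\Big(\lambda^{-1}\!\int f\,\hat h(\cdot,Y)\,d\mu\Big)\le1+1/n.$$
Apply the entropy inequality and optimize over $f$ to get $\operatorname{Ent}(\pi\hat h)\le\lambda(H+1/n)$.

Now let $\lambda>\lambda_1$. It suffices to treat $H\le c_0$ for some small $c_0$, and to set $c_\lambda=\lambda c_0$. Fix $\varepsilon\in(0,\frac12)$ and put
$$g=d\pi/dp,\qquad G=e^{(\omega+2)/\varepsilon},\qquad S=\{g>G\}.$$
On $S$ we have $\Phi(g)\ge g(\omega+1)/\varepsilon$, so $\int_S(\omega+1)\,d\pi\le\varepsilon H$. Since $\operatorname{Ent}(\hat h(\cdot,y))\le\omega(y)$, convexity gives
$$\operatorname{Ent}(\pi\hat h)\le\operatorname{Ent}\Big(1+\frac{V}{1-\pi(S)}\Big)+\varepsilon H,\qquad V=\int_{S^c}(\hat h-1)\,d\pi .$$

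Let $k=g1_{S^c}-1$. By (3) and $\int(h-1)\,dp=0$, we have $V=\int(h-1)k\,dp+O(n^{-2})$ uniformly on $\mathcal X$. On $U=\{|g-1|\le\varepsilon\}$ we have $\int_Uk^2dp\le2(1+\varepsilon)H$. Moreover $p(U^c)\le C_\varepsilon H$ and $|k|\le G$, so Hölder's inequality gives $\int_{U^c}e^\omega|k|\,dp\le C_\varepsilon H^{3/4}$.

The map $k\mapsto\int(h-1)k\,dp$ has norm $\sqrt{\lambda_1}$ from $L^2(p)$ to $L^2(\mu)$. Therefore
$$\|V\|_2\le\sqrt{2(1+\varepsilon)\lambda_1H}+C_\varepsilon(H^{3/4}+n^{-2}),\qquad\|V\|_\infty\le C_\varepsilon(\sqrt H+n^{-2}).$$
Finally, $\Phi(1+t)\le(1+\varepsilon)t^2/2$ for small $|t|$. Choose $\varepsilon$ small and then $c_0$ small. ∎

**Lemma A.7.** *If $\lambda>\lambda_1$ and $0<\theta<1/\lambda$, then $\Psi=n\min\{\operatorname{Ent}(u_0),c_\lambda\}$ satisfies $\limsup_n\mathbb Ee^{\theta\Psi}<\infty$.*

*Proof.* Let $\Gamma\propto e^{\theta\Psi}p^{\otimes n}$ and $H=H(\Gamma|p^{\otimes n})$, so that $\log\mathbb Ee^{\theta\Psi}=\theta\,\mathbb E_\Gamma\Psi-H$. Under $\Gamma$, let $\pi_j$ be the conditional law of the root $Y_j$ given the earlier roots, and let $\bar\pi=n^{-1}\sum_j\pi_j$. The chain rule and convexity give $n\,\mathbb E_\Gamma H(\bar\pi|p)\le H$. By Lemmas A.1 and A.6,
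$$\mathbb E_\Gamma\Psi\le(1+\varepsilon)(\lambda H+C)+C_\varepsilon\,n\,\mathbb E_\Gamma\|u_0-\bar\pi\hat h\|_2^2 .$$

The difference $u_0-\bar\pi\hat h$ is an average of martingale differences. Put $\beta(y)=\|\hat h(\cdot,y)\|_2^2\le\min\{\kappa,e^{\omega(y)}\}$. For any $\delta>0$, orthogonality and the entropy inequality give
$$n\,\mathbb E_\Gamma\|u_0-\bar\pi\hat h\|_2^2\le\mathbb E_\Gamma\frac1n\sum_j\beta(Y_j)\le\delta H+\delta n\log p\big(e^{\beta/(\delta n)}\big)\le\delta H+2p(e^\omega),$$
as soon as $\kappa\le\delta n$. Choose $\varepsilon$ and then $\delta$ so that $\theta((1+\varepsilon)\lambda+C_\varepsilon\delta)\le1$. ∎

### A.5 Proof of Proposition 4.1

Let $m$ be the number of regular particles in generation $K-1$, and put $\ell=\|\log u\|_\infty$. By Jensen's inequality, $e^\ell$ is at most twice the average of $e^\omega$ over that generation. Each particle has law $p_{s_{K-1}}$, so every moment of $e^\ell$ is bounded in $n$.

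If $m<N_{K-1}/2$, draw all children independently. Then $D\le N\log\kappa+CJ\le C'J$, because $I\ge n/2$.

Otherwise let $M=b_Km$ and $\nu=u\mu$. Under $\nu$, the function $\log u$ has mean $\operatorname{Ent}(u)$. By Lemma A.1, its variance is at most $(2+\ell)\operatorname{Ent}(u)$. Chebyshev's inequality shows that Lemma A.3 applies to
$$E=\Big\{\sum_{i\le M}\log u(X_i)>M\operatorname{Ent}(u)+\ell+10^3\sqrt{M(2+\ell)\operatorname{Ent}(u)}\Big\}.$$
We get a symmetric $Q\le1.04\,\nu^{\otimes M}$ with marginals $\nu$ and $Q(E)=0$.

This law satisfies the assumptions of Lemma A.4 with $\tilde\nu=\nu$ and $L=2$. For the regular parents $y_j$, the densities $g_j=h_{s_{K-1}}(\cdot,y_j)/u$ have average $1$ and lie in $[\kappa^{-2},\kappa^2]\subset[m^{-1/9},m^{1/9}]$. So $Q$ is the shuffled law of a faithful choice of their children.

Draw the children of outliers independently, which multiplies the density bound by at most $e^{CJ}$. Shuffling does not increase a supremum norm. In both cases, for every $\varepsilon>0$,
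$$D\le(1+\varepsilon)N\operatorname{Ent}(u)+C_\varepsilon(1+\ell+J).$$
By (7),
$$D\le(1+\varepsilon)^2B\,n\operatorname{Ent}(u_0)+C_\varepsilon(1+\ell+J). \tag{8}$$

The last term has bounded exponential moments of every order. Hölder's inequality and Lemma A.7 with $\lambda>\eta$ show that $\mathbb Ee^{tD}$ is bounded whenever $t>0$ and $tB\eta<1$. This proves (i), and also (ii) when $B\eta<1$.

If only $B\lambda_1<1$, choose $\lambda\in(\lambda_1,1/B)$ and let $\mathcal E=\{\operatorname{Ent}(u_0)>c_\lambda\}$. On $\mathcal E^c$ we have $n\operatorname{Ent}(u_0)=\Psi$, so (8) and Lemma A.7 give the moment bound. Since $\eta\le1$, Lemma A.7 also bounds $\mathbb Ee^{n\operatorname{Ent}(u_0)/2}$. Hence $\mathbb P(\mathcal E)$ is exponentially small. ∎

### A.6 Proof of Proposition 4.2

Put $\xi=\sqrt N(\bar u-1)$. With probability tending to one, $I=0$. In that case (6) shows that $\bar u$ is uniformly within $n^{-9/10}$ of the i.i.d. average $n^{-1}\sum_jh(\cdot,Y_j)$. By the central limit theorem in $L^2(\mu)$, $\xi$ converges in law to a centered Gaussian with covariance $BA$. By the law of large numbers in $C(\mathcal X)$, $\|\bar u-1\|_\infty\to0$ in probability.

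Let $\delta'=\delta/200$, and let $\Pi_r$ be the projection onto the span of $f=(f_1,\dots,f_r)$. Choose $r$ and $L$ so that $\tau_i=1$ for $i>r$ and
$$\mathcal A=\{I=0,\ \|\xi\|_2\le L,\ \|\xi-\Pi_r\xi\|_2\le\delta',\ \|\bar u-1\|_\infty\le\delta'\}$$
has probability at least $1-\delta$ for large $n$. Define
$$z=\frac{(\langle\xi,f_i\rangle)_{i\le r}}{1-\alpha},\qquad\Sigma=\operatorname{diag}\Big(\tau_i-\frac{B\lambda_i}{(1-\alpha)^2}\Big)\succ0,\qquad\varphi_z=\chi\,\frac{d\mathcal N(z,\Sigma)}{d\gamma},$$
where $\gamma$ is the standard Gaussian on $\mathbb R^r$. If $A=0$, take $r=0$ and $\varphi_z=1$. Choose the smooth cutoff $\chi$ so that, for all $|z|\le2L$,
$$\Big|\int\varphi_z\,d\gamma-1\Big|\le\delta',\qquad\Big|\int\nabla\varphi_z\,d\gamma-z\Big|\le\delta'.$$
This is possible because $\int\nabla\varphi_z\,d\gamma=\int w\,\varphi_z(w)\,\gamma(dw)$.

**The Marginal.** Under $\mu^{\otimes N}$ write $Z=Z'+N^{-1/2}f(X_1)$. For fixed $z$, Taylor's formula gives
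$$\mathsf M[\varphi_z(Z)]=\mathbb E\varphi_z(Z')+N^{-1/2}\langle\mathbb E\nabla\varphi_z(Z'),f\rangle+O(1/N).$$
The families $\varphi_z$ and $\nabla\varphi_z$ are bounded and uniformly Lipschitz. So the central limit theorem for $Z'$ applies uniformly in $|z|\le2L$. The two expectations are therefore eventually within $2\delta'$ of $1$ and of $z$, respectively.

On $\mathcal A$, consider the error $e=\bar u-\alpha-(1-\alpha)\mathsf M[\varphi_z(Z)]$. Since $\Pi_r\xi=(1-\alpha)\langle z,f\rangle$, both $\|e\|_\infty$ and $\sqrt{N\operatorname{Var}_\mu e}$ are at most $3\delta'+o(1)$. Lemma A.3 gives $\psi$ with $\mathsf M\psi=e$ and $\|\psi\|_\infty\le160\delta'$. Set
$$q^{\rm bulk}=(1-\alpha)\varphi_z(Z)+\psi .$$
This proves (i).

**The Mixture.** The random vector $z$ converges in law to $\mathcal N(0,\operatorname{diag}(\tau_i)-\Sigma)$. The functions $z\mapsto\varphi_z(w)$ are bounded and Lipschitz, uniformly in $w$. Hence $\mathbb E\varphi_z(w)\to(\chi\Lambda)(w)$ uniformly in $w$. As $\varphi_z\ge0$, (ii) follows.

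**Admissibility.** The density $q=q^{\rm bulk}+\rho$ satisfies $\alpha/4\le q\le C$ and has marginal $\bar u\in[\frac12,2]$. Given $X_1$, the other points have a density in $[\alpha/8,2C]$ with respect to $\mu^{\otimes(N-1)}$. Also $\|\bar u\mu-\mu\|_{TV}\le L/\sqrt N$. Thus Lemma A.4 applies, with a constant independent of $n$, to $\nu=\bar u\mu$, $\tilde\nu=\mu$ and $g_j=h_{s_{K-1}}(\cdot,y_j)/\bar u\in[1/(2\kappa),2\kappa]$. This proves (iii). ∎

### A.7 Proof of Theorem 3.1

**Part (a) and the Upper Bound in (b).** In both cases $B\lambda_1<1$. Choose $\alpha$ so small that $\Lambda\equiv1$. By Proposition 4.1(ii), the variables $e^D1_{\mathcal E^c}$ are uniformly integrable. We can therefore choose $\delta<\alpha/8$ so that $\mathcal T=(\mathcal A\cup\mathcal E)^c$ satisfies $\mathbb E[e^D;\mathcal T]\le\alpha/4$. Replace $\mathcal E$ by $\mathcal E\setminus\mathcal A$, so that $\mathcal A,\mathcal T,\mathcal E$ partition the histories.

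The second moment of $\|\bar u\|_\infty$ is bounded. So Lemma A.3 gives a symmetric $\psi_{\mathcal E}$ with
$$\mathsf M\psi_{\mathcal E}=\mathbb E[\bar u;\mathcal E],\qquad\|\psi_{\mathcal E}\|_\infty\le C\sqrt{N\,\mathbb P(\mathcal E)}.$$
Define
$$\rho=\frac{1-\psi_{\mathcal E}-\mathbb E[q^{\rm tail};\mathcal T]-\mathbb E[q^{\rm bulk};\mathcal A]}{\mathbb P(\mathcal A)} .$$
The numerator lies between $\frac34\alpha-\delta-o(1)$ and $1+\delta+o(1)$, so $\alpha/2\le\rho\le2$. Faithfulness gives $\mathbb E\bar u=1$, and hence
$$\mathbb P(\mathcal A)\,\mathsf M\rho=1-\mathbb E\bar u+\alpha\,\mathbb P(\mathcal A)=\alpha\,\mathbb P(\mathcal A).$$

Use $q^{\rm bulk}+\rho$ on $\mathcal A$ and $q^{\rm tail}$ elsewhere. By Proposition 4.2(iii), this is a faithful sampler. Its output density is
$$1-\psi_{\mathcal E}+\mathbb E[q^{\rm tail};\mathcal E].$$

If $B\eta<1$, then $\mathcal E=\emptyset$ and this density is identically $1$. This proves (a).

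In general, $\psi_{\mathcal E}$ has integral $\mathbb P(\mathcal E)$, and convexity bounds the defect by
$$\log\frac{1+\|\psi_{\mathcal E}\|_\infty}{1-\mathbb P(\mathcal E)}+\mathbb E[D;\mathcal E].$$
Both terms are exponentially small, the second by Cauchy–Schwarz and Proposition 4.1(i).

**The Lower Bound in (b).** Every faithful sampler with roots $Y_j$ and leaves $X_l$ satisfies
$$\mathbb E\Big[\sum_{l\le N}f(X_l)\,\Big|\,\text{roots}\Big]=B\sum_{j\le n}\mu_{Y_j}(f). \tag{9}$$
If $B\eta>1$, Lemma A.2 gives a bounded $f$ with $\mu(e^f)=1$ and $\mathbb Ee^{B\mu_Y(f)}=1+c>1$. By (9) and Jensen's inequality, the symmetric statistic $\exp\sum_lf(X_l)$ has mean at least $(1+c)^n$ under $\nu^N$. Under $\mu^{\otimes N}$ its mean is $1$. Hence $\|\nu^N-\mu^{\otimes N}\|_{TV}\ge c\,e^{-N\|f\|_\infty}$, and Pinsker's inequality gives the bound.

**The Lower Bound in (c).** Keep only the coordinates $Z_i$ with $t_i=B\lambda_i>1$. For convex Lipschitz $\phi\ge0$, the entropy inequality and Jensen's inequality give
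$$H(\nu^N|\mu^{\otimes N})\ge\mathbb E\,\phi\big(\mathbb E[Z|\text{roots}]\big)-\log\int e^{\phi(Z)}d\mu^{\otimes N}.$$
By (9), $\mathbb E[Z|\text{roots}]$ does not depend on the sampler and converges in law to $\mathcal N(0,\operatorname{diag}t_i)$. Under $\mu^{\otimes N}$, the vector $Z$ is uniformly subgaussian and converges to $\gamma$. Thus
$$\liminf_n\mathcal D_n\ge\int\phi\,d\mathcal N(0,\operatorname{diag}t_i)-\log\int e^\phi d\gamma .$$
Let $\phi$ increase to $\frac12\sum_i(1-1/t_i)w_i^2$. The right side tends to $\frac12\sum_i(t_i-1-\log t_i)$.

**The Upper Bound in (c).** Fix $\alpha$ and $\delta$. Use $q^{\rm bulk}+\alpha$ on $\mathcal A$ and $q^{\rm tail}$ elsewhere. Let $\bar q=\mathbb E[q^{\rm bulk}+\alpha\,|\,\mathcal A]$. By convexity and Proposition 4.1(i), the defect is at most
$$\int\bar q\log\bar q\,d\mu^{\otimes N}+C\sqrt\delta,$$
with $C$ independent of $\alpha$ and $\delta$. Proposition 4.2(ii) gives $\bar q\le F(Z)$, where
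$$F=\alpha+\frac{(1-\alpha)\chi\Lambda+\delta}{1-\delta}\ge\alpha .$$
Since $F$ is bounded and continuous,
$$\int\bar q\log\bar q\,d\mu^{\otimes N}\le\log\alpha+\int F(Z)\log\frac{F(Z)}\alpha\,d\mu^{\otimes N}\longrightarrow\log\alpha+\int F\log\frac F\alpha\,d\gamma .$$
The last expression increases if $\chi$ is replaced by $1$. Do so, and let $\delta\to0$. Dominated convergence and convexity give
$$\limsup_n\mathcal D_n\le H\big((\alpha+(1-\alpha)\Lambda)\gamma\,\big|\,\gamma\big)\le\frac12\sum_i(\tau_i-1-\log\tau_i).$$
Letting $\alpha\to0$ completes the proof. ∎

### A.8 Remaining Proofs

**Corollary 3.2.** At $s_0=0$ we have $p=\delta_0$ and $\eta=0$, so Theorem 3.1(a) applies. If generation $k$ is independent, it is an i.i.d. sample from $p_{s_k}$. Regard it as the roots of a faithful sampler with total ratio $N/N_k$, and apply Theorem 3.1(b). ∎

**Proposition 3.3.** Take an affine $f$ with mean $0$ and variance $1$ under $\mu$, and put $B_k=N/N_k$. Each leaf has $B_k-B_{k+1}$ relatives whose last common ancestor with it lies in generation $k$. The $n$ families are i.i.d., so $N^{-1/2}\sum_lf(X_l)$ converges in law to $\mathcal N(0,v)$, where
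$$v=1+\sum_{k<K}(B_k-B_{k+1})\operatorname{Var}\mathbb E[f(X)|Y_{s_k}].$$
For $s_k>0$ we have $\operatorname{Cov}(f(X),Y_{s_k})\ne0$, so $v>1$. Data processing and lower semicontinuity give $\liminf_nH(\nu^N|\mu^{\otimes N})\ge\frac12(v-1-\log v)>0$. ∎

**Proposition 6.1.** (a) The log-normalizer of $\mu_y$ has Hessian $\operatorname{Cov}(\mu_y)\preceq R^2\,\mathrm{Id}$. Hence $H(\mu_y|\mu_{y'})\le R^2|y-y'|^2/2$, and $-\nabla^2\log p\succeq c\,\mathrm{Id}$ with $c=1/s_0-R^2$. (The case $s_0=0$ is trivial.) The latter bound implies $W_2^2(\pi,p)\le2H(\pi|p)/c$ (Otto and Villani, 2000). Joint convexity of $H$ along an optimal coupling of $\pi$ and $p$ gives $\eta\le R^2/c$.

(b) Write $s=s_0$, and let $g_0,g_1$ be the densities of $\mathcal N(0,s)$ and $\mathcal N(s,s)$. Since $p\ge(1-\varepsilon)g_0$,
$$\lambda_1=\varepsilon(1-\varepsilon)\int\frac{(g_1-g_0)^2}{p}\le\varepsilon(e^s-1).$$
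Let $L=\log(1/\varepsilon)$ and $\pi=\mathcal N((1+\delta)L,s)$. Then $H(\pi|p)\le(1+\delta)^2L^2/(2s)+o(1)$. Under $\pi$, the posterior odds $\varepsilon e^{y-s/2}/(1-\varepsilon)$ tend to infinity in probability. So $H(\int\mu_y\,d\pi\,|\,\mu)\sim L$. Letting $\delta\to0$ gives $\liminf_{\varepsilon\to0}\eta L\ge2s$.

(c) Put $b=N/N_k$ and consider the symmetric statistic $\sum_{|U|=b}\exp(\theta\sum_{l\in U}X_l)$. For a lossless sampler, its mean is $\binom Nb e^{b\theta^2/2}$. Keep only the term formed by the descendants of one particle of generation $k$. Since $\mathbb E[X|Y_{s_k}]\sim\mathcal N(0,s_k/(1+s_k))$, Jensen's inequality bounds the mean of this term below by $\exp\big(b^2\theta^2s_k/(2(1+s_k))\big)$. Letting $\theta\to\infty$ gives $b\,s_k/(1+s_k)\le1$. ∎
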